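\documentclass[a4paper]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ve}[1]{\boldsymbol{#1}}

\title{Sharp Bounds for Correcting One Tandem Duplication or One Long Palindromic Duplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study $q$-ary codes of length $n$ that correct one duplication of length $\ell$. For tandem duplications and all fixed $q,\ell$, we determine the largest code size up to a relative error that is exponentially small in $n$. For palindromic duplications and fixed $q,\ell\ge2$, we prove an asymptotic upper bound of order $\ell q^n/n$. When $\ell$ exceeds an absolute constant and $n\ge q^\ell$, we construct codes of this size up to an absolute constant factor. For such $\ell$ and large $n$, the minimum redundancy is therefore $\log_2(n/\ell)+O(1)$ bits for a palindromic duplication, and we show that it is $\log_2 n+O(1)$ bits for a palindromic deletion. Both error terms are independent of $q$ and $\ell$. In particular, a long palindromic duplication needs less redundancy than a tandem duplication of the same length.
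\end{abstract}

\section{Introduction}
Data stored in the DNA of a living organism is exposed to mutations that copy a segment and insert the copy next to the original. A tandem duplication keeps the order of the copied symbols, and a palindromic duplication reverses it. For instance, $TACGGA$ may become $TACG\underline{ACG}GA$ or $TACG\underline{GCA}GA$. The inverse operations are called tandem and palindromic deletions. Let $M_\tau$, $M_\pi$ and $M_{\pi^\delta}$ be the largest sizes of codes in $\mathbb Z_q^n$ that correct one tandem duplication, one palindromic duplication and one palindromic deletion of length $\ell$, respectively.

Lenz, Wachter-Zeh and Yaakobi \cite[Theorem 2]{LWY17} bounded $M_\tau$ and $M_{\pi^\delta}$ by the generalized sphere packing method of \cite{KK13,FVY15}. Their comparison of the bounds suggested that palindromic duplications cost more redundancy than tandem duplications. The tandem bound was tightened in \cite{LWY19}, and Kova\v{c}evi\'c and Tan \cite{KT18} proved $M_\tau=(1+o(1))\,q^{n+1}/((q-1)n)$ for fixed $q,\ell$. For palindromic duplications, the best general upper bound that we know is $M_\pi\le(1+o(1))\,q^{n+\ell+1}/((q-1)n)$ \cite[Corollary 3.4]{Z26}. Codes of redundancy $\log n+O_{q,\ell}(1)$ follow from codes for arbitrary bursts \cite{SLZG}, and the case $q=\ell=2$ has a dedicated construction \cite{LWY19}. Sun and Ge \cite{SG26} treated lengths $\ell\ge3\lceil\log_qn\rceil$ and asked whether burst insertion codes can be substantially outperformed in other regimes.

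We sharpen the tandem bound to
\[
0\le M_\tau-\frac{q^{n+1}-q^\ell}{(q-1)(n-\ell+1)}\le\frac{q^\ell}{q-1}\,\beta^{\,n-\ell+1}\qquad(n\ge2\ell),
\]
where $\beta=\beta(q,\ell)<q$ is explicit (Theorem~\ref{thm:tandem}). The fractional transversal behind this bound is of the kind that Chee, Vu and Vu \cite{CVV} introduced for a single binary deletion. For tandem deletions it factors over the zero runs, which gives a closed form for every $q$ and $\ell$. Our main result concerns palindromic errors. There are absolute constants $\eta>0$ and $\ell_0$ such that, for fixed $q\ge2$, fixed $\ell\ge\ell_0$ and $n\to\infty$,
\[
\eta\,\frac{\ell q^n}{n}\le M_\pi\le\frac{1+o(1)}{1-q^{-\lfloor3\ell/2\rfloor}}\,\frac{\ell q^n}{n},
\qquad
\eta\,\frac{q^n}{n}\le M_{\pi^\delta}\le\frac{q+o(1)}{q-1}\,\frac{q^n}{n}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The two upper bounds hold for every $\ell\ge2$. For large $\ell$, this reverses the comparison suggested in \cite{LWY17,LWY19} and answers the question of \cite{SG26} for one error of fixed length.

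\subsection{Preliminaries}\label{ss:prelim}
Throughout, $q\ge2$ and $n\ge2\ell$. We index a palindromic duplication by its insertion point $c$, where $\ell\le c\le|\ve x|$:
\[
\pi_c(\ve x)=(x_1,\dots,x_c,\;x_c,x_{c-1},\dots,x_{c-\ell+1},\;x_{c+1},\dots,x_{|\ve x|}).
\]
A \emph{centre} of $\ve y$ is an index $c$ with $y_{c+k}=y_{c+1-k}$ for $1\le k\le\ell$. If one duplication turns $\ve x$ into $\ve y$, then $\ve y$ is a \emph{child} of $\ve x$ and $\ve x$ is a \emph{parent} of $\ve y$. The type of duplication will be clear from the context. A code corrects one duplication if no two codewords share a child, and one deletion if no two codewords share a parent.

We cut $\ve x$ into $m=\lceil|\ve x|/\ell\rceil$ \emph{blocks} $X_1,\dots,X_m$ of length $\ell$, of which the last may be shorter. For other indices $j$, the block $X_j$ is empty. The blocks of $\ve x'$ and $\ve y$ are written $X'_j$ and $Y_j$.

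For tandem duplications we use the representation of Jain et al.\ \cite{JFSB17}. Write
\[
(x_{i+\ell}-x_i)_{1\le i\le|\ve x|-\ell}=(0^{m_1},w_1,0^{m_2},\dots,w_{r-1},0^{m_r}),\qquad w_i\ne0,
\]
and put $r(\ve x)=r$. The \emph{signature} of $\ve x$ has the entries $\sigma_i=\lfloor m_i/\ell\rfloor$. The \emph{root} consists of the first $\ell$ symbols, the $w_i$ and the residues $m_i\bmod\ell$. A word is determined by its root and signature. Its tandem children are exactly the $r(\ve x)$ words obtained by keeping the root and raising one signature entry by one.

\section{From Duplication Codes to Deletion Codes}\label{sec:relation}
Two distinct words share a tandem child if and only if they have the same root and their signatures differ by moving one unit from one entry to another. The same condition describes a shared tandem parent. Hence single tandem duplication codes and single tandem deletion codes coincide \cite[Theorem 1]{LWY17}.

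For palindromic errors, neither property implies the other \cite{LWY17}. A partial implication does hold. Call $\ve z$ an \emph{aligned parent} of $\ve x$ if $\ve x=\pi_c(\ve z)$ for some multiple $c$ of $\ell$.

\begin{lemma}\label{lem:commute}
If $c'\ge c+\ell$, then $\pi_c(\ve z)$ and $\pi_{c'}(\ve z)$ share a child. In particular, no two words of a palindromic duplication correcting code share an aligned parent.
\end{lemma}
\begin{proof}
The factor copied by $\pi_{c'}$ lies to the right of position $c$. Therefore $\pi_c(\pi_{c'}(\ve z))=\pi_{c'+\ell}(\pi_c(\ve z))$. \qed
\end{proof}

\section{Deletion Spheres}
\subsection{Weights on the Tandem Deletion Sphere}
Let $E_k(s)=\sum_{j=0}^k(-s)^j/j!$. For a word $\ve x$ with signature $(\sigma_1,\dots,\sigma_r)$, define
\[
F_{\ve x}(s)=\prod_{i=1}^{r}E_{\sigma_i}(s),\qquad w(\ve x)=\int_0^1F_{\ve x}(s)\,ds .
\]
The polynomial $F_{\ve x}$ is the tandem counterpart of the history polynomial of \cite{CVV}.

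\begin{lemma}\label{lem:weights}
The numbers $F_{\ve x}(1)$ and $w(\ve x)$ are nonnegative, and
\begin{equation}\label{eq:cover}
F_{\ve x}(1)+\sum_{\ve z\text{ tandem parent of }\ve x}w(\ve z)=1 .
\end{equation}
\end{lemma}
\begin{proof}
For $0\le s\le1$, the terms of $E_k(s)$ alternate in sign and do not increase in absolute value, so $E_k(s)\ge0$. We have $E_0'=0$ and $E_k'=-E_{k-1}$ for $k\ge1$. The product rule gives $-F'_{\ve x}=\sum_{\ve z}F_{\ve z}$, summed over the parents of $\ve x$. Integrate over $[0,1]$ and use $F_{\ve x}(0)=1$. \qed
\end{proof}

\subsection{Size of the Palindromic Deletion Sphere}
\begin{lemma}\label{lem:parents}
Fix $q,\ell\ge2$ and let $\theta=1-q^{-\lfloor3\ell/2\rfloor}$. All but a fraction $\exp(-\Omega(n^{1/3}))$ of the words in $\mathbb Z_q^n$ have at least $(\theta-o(1))\,n/(\ell q^\ell)$ aligned parents and at least $(1-1/q-o(1))\,n/q^\ell$ palindromic parents.
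\end{lemma}
\begin{proof}
Count the indices $2\le j<\lfloor n/\ell\rfloor$ for which $X_{j+1}$ is the reversal of $X_j$ and $X_{j-1},X_j,X_{j+1}$ are not all equal. For each of them, deleting $X_{j+1}$ gives an aligned parent. Suppose that two counted indices $j<j'$ give the same parent. Then $X_{j+1}=\dots=X_{j'+1}$. This common block equals its own reversal, so it also equals $X_j$. Hence $X_{j'-1}=X_{j'}=X_{j'+1}$, a contradiction. In a uniformly random word, an index is counted with probability $q^{-\ell}-q^{\lceil\ell/2\rceil-3\ell}=\theta q^{-\ell}$.

Next count the centres $c$ with $x_c\ne x_{c+\ell}$. They give distinct parents, because equal parents at centres $c<c'$ force $x_{c'}=x_{c'+\ell}$. Each $c\in[\ell,n-\ell]$ is counted with probability $(1-1/q)q^{-\ell}$.

Changing one symbol changes either count by at most $2\ell$. By McDiarmid's bounded differences inequality, each count is within $n^{2/3}$ of its mean except with probability $\exp(-\Omega(n^{1/3}))$. \qed
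\end{proof}

\section{Bounds on the Code Size}
\subsection{Bound for Tandem Duplications}
\begin{theorem}\label{thm:tandem}
Let $q\ge2$, $\ell\ge1$ and $n\ge2\ell$. Let $\beta$ be the unique solution in $(1,q)$ of $(\beta-1)\exp(\beta^{-\ell})=q-1$. Then
\[
A\le M_\tau\le A+\frac{q^\ell}{q-1}\,\beta^{\,n-\ell+1},\qquad\text{where }A=\frac{q^{n+1}-q^\ell}{(q-1)(n-\ell+1)} .
\]
\end{theorem}
\begin{proof}
First note that
\[
\sum_{\ve x\in\mathbb Z_q^n}\frac1{r(\ve x)}=q^\ell\sum_{k=0}^{n-\ell}\binom{n-\ell}{k}\frac{(q-1)^k}{k+1}=A .
\]
The lower bound comes from the known checksum construction \cite{LWY19,KT18}. For each root, keep a largest class of words with a common value of $\sum_ii\sigma_i\bmod r$. Moving one unit between two entries changes this value, so the result is a code. It has at least $A$ words.

For the upper bound, sum \eqref{eq:cover} over an optimal code. No two codewords share a parent, so
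\[
M_\tau\le\sum_{\ve x\in\mathbb Z_q^n}F_{\ve x}(1)+\sum_{\ve z\in\mathbb Z_q^{n-\ell}}w(\ve z).
\]
Every $\ve z$ has $r(\ve z)$ children, and each child $\ve x$ has $r(\ve x)=r(\ve z)$. Dividing \eqref{eq:cover} by $r(\ve x)$ and summing over all $\ve x$ therefore gives
\[
\sum_{\ve z\in\mathbb Z_q^{n-\ell}}w(\ve z)=\sum_{\ve x\in\mathbb Z_q^n}\frac{1-F_{\ve x}(1)}{r(\ve x)}\le A .
\]
It remains to bound $\sum_{\ve x}F_{\ve x}(1)$. Since $\sum_kE_k(1)\zeta^k=e^{-\zeta}/(1-\zeta)$, a zero run followed by a nonzero symbol has the weighted generating function
\[
G(\zeta)=(q-1)\zeta\sum_{k\ge0}E_{\lfloor k/\ell\rfloor}(1)\,\zeta^k=\frac{(q-1)\,\zeta\,e^{-\zeta^\ell}}{1-\zeta}.
\]
Appending a nonzero symbol to the last zero run, we obtain
\[
\sum_{\ve x\in\mathbb Z_q^n}F_{\ve x}(1)=\frac{q^\ell}{q-1}\,[\zeta^{n-\ell+1}]\sum_{r\ge1}G(\zeta)^r .
\]
The coefficients of $G$ are nonnegative, $G(1/q)<1$, and $G(\zeta)\to\infty$ as $\zeta\to1$. So exactly one $\beta\in(1,q)$ satisfies $G(1/\beta)=1$, which is the stated equation. Now $G(\zeta/\beta)$ generates a probability distribution on the positive integers. The coefficient of $\zeta^k$ in $\sum_{r\ge1}G(\zeta/\beta)^r$ is the probability that a random walk with these steps visits $k$, and is at most one. Taking $k=n-\ell+1$ completes the proof. \qed
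\end{proof}

For example, $q=2$ gives $\beta\approx1.52$ when $\ell=1$ and $\beta\approx1.71$ when $\ell=2$.

\subsection{Bounds for Palindromic Duplications and Deletions}
\begin{theorem}\label{thm:upper}
For fixed $q,\ell\ge2$ and $n\to\infty$,
\[
M_\pi\le\frac{1+o(1)}{1-q^{-\lfloor3\ell/2\rfloor}}\,\frac{\ell q^n}{n},\qquad M_{\pi^\delta}\le\frac{q+o(1)}{q-1}\,\frac{q^n}{n}.
\]
\end{theorem}
\begin{proof}
Discard the $o(q^n/n)$ exceptional words of Lemma~\ref{lem:parents}. In a duplication code, the sets of aligned parents are disjoint subsets of $\mathbb Z_q^{n-\ell}$ by Lemma~\ref{lem:commute}. In a deletion code, the sets of all parents are disjoint. Divide $q^{n-\ell}$ by the respective size from Lemma~\ref{lem:parents}. \qed
\end{proof}

The second bound is a plain sphere packing estimate, included for comparison. The next theorem shows that both bounds have the right order.

\begin{theorem}\label{thm:lower}
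There are absolute constants $\eta>0$ and $\ell_0$ such that, for all $q\ge2$, $\ell\ge\ell_0$ and $n\ge q^\ell$,
\[
M_\pi\ge\eta\,\frac{\ell q^n}{n},\qquad M_{\pi^\delta}\ge\eta\,\frac{q^n}{n}.
\]
\end{theorem}

\section{Construction for Palindromic Errors}\label{sec:construction}
This section proves Theorem~\ref{thm:lower}. All duplications are palindromic, $\ell$ is sufficiently large, and all implied constants are absolute.

We need a syndrome with only $O(m)$ values, where $m=\lceil n/\ell\rceil$. One part, with $O(m/K)$ values, protects a short sketch of the places where the word has repeats. Two tasks then remain. A duplication far from all repeats must be located, which a position sum $S$ does. Near repeats the symbols themselves must be checked, which a checksum $T$ does. Each task needs $O(K)$ values, so storing both quantities would cost too much. However, $T$ is unchanged in the first situation and $S$ is known in the second. It therefore suffices to store $S+T$.

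\subsection{Auxiliary Statements}
Let $h=\lfloor\ell/25\rfloor$ and $H=5h$. A \emph{direct repeat} of length $k$ is a system of equalities $x_{i+t}=x_{j+t}$, $0\le t<k$, with $i\ne j$. A \emph{mirror repeat} of length $k$ is a system $x_{i+t}=x_{j-t}$, $0\le t<k$, and its \emph{axis} is $i+j$. The two sides of a repeat may overlap. A centre $c$ gives a mirror repeat of length $\ell$ with axis $2c+1$.

A factor is \emph{clean} if it contains no repeat of length $h$. It is \emph{tangled} if it contains a direct repeat of length $H$, or two mirror repeats of length $H$ with different axes. The next two lemmas are proved in Appendix~\ref{app:repeats}.

\begin{lemma}\label{lem:clean}
A factor of $\pi_c(\ve x)$ whose symbols all originate from one clean factor of $\ve x$ is not tangled.
\end{lemma}

\begin{lemma}\label{lem:rigid}
Let $\pi_c(\ve x)=\pi_{c'}(\ve x')$ with $c<c'$. Suppose that neither $\ve x$ nor $\ve x'$ is tangled on its positions in $(c-2\ell,c+2\ell]$. Then $c$ is a centre of $\ve x'$, and $\ve x$ has no centre at distance less than $\ell/4$ from $c$.
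\end{lemma}

The \emph{$W$-checksum} of a list over $\mathbb Z_B$ consists of the $W$ sums of its entries over the index classes modulo $W$. It takes at most $B^W$ values. Two lists of equal length that differ only within $W$ consecutive places and have the same $W$-checksum are equal.

An \emph{$R$-replacement} replaces a factor of length at most $R$ by a word of a different length, also at most $R$. Ye and Ge \cite{YG26} constructed codes of redundancy $\log n+O(1)$ for this error when $R$ and the alphabet are fixed. We need a version that applies to every word, and prove it in Appendix~\ref{app:hash}.

\begin{lemma}\label{lem:hash}
Fix a finite alphabet and $R\ge1$. There is a constant $C$ such that, for every $M\ge1$, some map $\Psi$ on the words of length at most $M$ takes at most $CM$ values and has the following property. If $\ve w$ and $\ve w'$ each arise from the same word by one $R$-replacement and $\Psi(\ve w)=\Psi(\ve w')$, then $\ve w=\ve w'$.
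\end{lemma}

\subsection{Fingerprints and Labels}
Let $\ve y=\pi_c(\ve x)$ and $a=\lceil c/\ell\rceil$. Then
\begin{equation}\label{eq:blocks}
Y_j=X_j\quad(j<a),\qquad Y_{j+1}=X_j\quad(j>a),
\end{equation}
and every symbol of $Y_j$ originates from $X_{j-2}X_{j-1}X_j$.

We first shorten the blocks by Linial's polynomial method \cite{Linial}. Put $\Lambda=\ell\lceil\log_2q\rceil$ and choose a prime $P\in[\Lambda^{14},2\Lambda^{14}]$. Writing its symbols in binary, we regard a block as a polynomial of degree less than $\Lambda$ over $\mathbb F_P$. Let $\mathcal U_j$ be the set of words of length $|X_j|$ that are concatenations of at most six factors or reversed factors of $X_{j-2}\cdots X_{j+2}$. Then $|\mathcal U_j|=O(\ell^{12})$, so $\Lambda|\mathcal U_j|<P$. Hence there is a least $\xi\in\mathbb F_P$ at which $X_j$ differs from every other member of $\mathcal U_j$. The \emph{fingerprint} $f_j$ is the pair $(\xi,X_j(\xi))$, read as an integer below $P^2$. Empty blocks have $f_j=0$.

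If $\ve x$ and $\ve x'$ share a child or a parent, then $\ve x'$ arises from $\ve x$ by one duplication and one deletion, so $X'_j\in\mathcal U_j$. For such a pair,
\begin{equation}\label{eq:finger}
f_j(\ve x)=f_j(\ve x')\quad\Longrightarrow\quad X_j=X'_j .
\end{equation}
In the same way, $X_{j-1}\ne X_j$ implies $f_{j-1}\ne f_j$ for $2\le j<m$.

Next we apply one step of the reduction of Cole and Vishkin \cite{CV86}. If $f_{j-1}\ne f_j$, let $i$ be the lowest binary digit in which they differ, and let $\chi_j$ be $2i$ plus digit $i$ of $f_j$. Otherwise let $\chi_j=0$. Thus $\chi_j$ takes at most $W_0=2\lceil\log_2P^2\rceil$ values, and for $3\le j<m$,
\begin{equation}\label{eq:chi}
X_{j-2}\ne X_{j-1}\ne X_j\quad\Longrightarrow\quad\chi_{j-1}\ne\chi_j .
\end{equation}

\begin{definition}[Labels]
A block $j\in[1,m]$ is \emph{marked} if $X_{j-5}\cdots X_{j+5}$ is not clean. It is \emph{hard} if $X_{j-4}\cdots X_{j+4}$ is tangled, \emph{active} if $X_j\ne X_{j-1}$, and \emph{central} if it contains a centre. An unmarked block has label $\lambda_j=0$. A marked block has a nonzero label that records whether it is hard, whether it is active, whether $\chi_j>\chi_{j-1}$, and which of the four half-open quarters of $((j-1)\ell,j\ell]$ contain a centre. The indices $0$ and $m+1$ count as marked and carry a special nonzero label. We write $\lambda(\ve x)=\lambda_0\cdots\lambda_{m+1}$.
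\end{definition}

Hard blocks and central blocks are marked. There are $O(1)$ labels, and $\lambda_j$ depends only on $X_{j-5},\dots,X_{j+5}$. By \eqref{eq:blocks},
\begin{equation}\label{eq:labels}
\lambda_j(\ve y)=\lambda_j(\ve x)\quad(j<a-5),\qquad\lambda_{j+1}(\ve y)=\lambda_j(\ve x)\quad(j>a+5).
\end{equation}
We can therefore write
\begin{equation}\label{eq:split}
\lambda(\ve x)=\alpha\,0^{e}\mu\,0^{e'}\omega,\qquad\lambda(\ve y)=\alpha\,0^{e}\mu'\,0^{e'}\omega,\qquad|\mu'|=|\mu|+1\le12 .
\end{equation}
Here $\mu$ holds the labels of the blocks in $[a-5,a+5]\cap[1,m]$, while $\alpha$ ends and $\omega$ begins with a nonzero letter. The word $\mu'$ contains a nonzero letter, since block $a$ of $\ve y$ is central.

Put $W=W_0+16$ and $K=P^{2W}$, so that $\log K=O(\log^2\Lambda)$. List the fingerprints of the blocks that are both hard and active, from left to right. Let $T(\ve x)\in[0,K)$ be the $W$-checksum of this list, read as an integer. Call the duplication \emph{isolated} if the blocks $a-5,\dots,a+5$ of $\ve x$ all lie in $[1,m]$ and are unmarked.

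\begin{lemma}\label{lem:isolated}
If the duplication is isolated, then $T(\ve y)=T(\ve x)$. Moreover, the central blocks of $\ve y$ are block $a$ and the central blocks of $\ve x$, shifted as in \eqref{eq:blocks}.
\end{lemma}
\begin{proof}
The entry that block $j$ contributes to the list depends only on the blocks $j-4,\dots,j+4$. So only the blocks $a-4,\dots,a+4$ of $\ve x$ and $a-4,\dots,a+5$ of $\ve y$ can cause a difference. The former are not hard. For each $j$ among the latter, $Y_{j-4}\cdots Y_{j+4}$ originates from $X_{j-6}\cdots X_{j+4}$, which is clean because block $j-1$ of $\ve x$ is unmarked. By Lemma~\ref{lem:clean}, these blocks are not hard either. Hence the two lists agree.

Centrality can change only in the blocks $a-1,\dots,a+1$ of $\ve x$, which are not central, and in the blocks $a-1,\dots,a+2$ of $\ve y$. A centre other than $c$ in the latter would make block $a$ of $\ve y$ hard. \qed
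\end{proof}

\subsection{The Sketch and the Code}
For $g<50$ put $\psi(g)=g$. For $g\ge50$, let $\psi(g)$ be the least integer that is at least $50+g/K$ and congruent to $g$ modulo $50$. In both cases $g/K\le\psi(g)\le g/K+100$. Let $\kappa_0(\ve x)$ be obtained from $\lambda(\ve x)$ by replacing each maximal run $0^g$ with $0^{\psi(g)}$.

Consider the parts between $\alpha$ and $\omega$ in \eqref{eq:split}. Each becomes a word of length $(e+e')/K+O(1)$ whose nonzero letters lie at distance $e/K+O(1)$ from its left end. Also,
\[
s=|\kappa_0(\ve y)|-|\kappa_0(\ve x)|\equiv1\pmod{50}.
\]
Hence there is an absolute constant $R$ such that $\kappa_0(\ve x)$ and $\kappa_0(\ve y)$ differ by an $R$-replacement that covers all nonzero letters of $\mu$ and $\mu'$. In particular, $|s|\le R$. The letter of a marked block $j<a-5$ keeps its index, and the letter of a marked block $j>a+5$ moves by $s$.

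Let $p_1<\dots<p_r$ be the central blocks of $\ve x$. If the letters of $p_i$ and $p_{i+1}$ are at distance at most $R$ in $\kappa_0(\ve x)$, define the \emph{scale}
\[
\rho_i=\lfloor\log_2(p_{i+1}-p_i-1)\rfloor,\qquad\text{with }\log_20=-\infty .
\]
Otherwise put $\rho_i=\infty$, and also put $\rho_0=\rho_r=\infty$.

\begin{definition}[Sketch]
The \emph{sketch} $\kappa(\ve x)$ is obtained from $\kappa_0(\ve x)$ by attaching to the letter of each $p_i$ the relation $<$, $=$ or $>$ that holds between $\rho_{i-1}$ and $\rho_i$.
\end{definition}

As in Tenengolts' code \cite{Ten84}, the recorded comparisons serve to force monotonicity. A letter at distance more than $R$ from the replaced factor keeps its relation under a duplication, because the central blocks involved all lie on one side of the duplication. So $\kappa(\ve x)$ and $\kappa(\ve y)$ differ by a $3R$-replacement over an alphabet of size $O(1)$.

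Let $S(\ve x)=\sum_ip_i$. For each $i$ with $\rho_{i-1}\ne\rho_i$, form the \emph{tag} $\lfloor p_i/2^{\rho_i}\rfloor\bmod3$, which we take to be $0$ if $\rho_i$ is infinite. Let $U(\ve x)$ be the $3$-checksum of the list of tags.

Call $\ve x\in\mathbb Z_q^n$ \emph{typical} if at most $m/K$ of its blocks $1,\dots,m$ are marked. In a uniformly random word, a prescribed direct repeat of length $h$ has probability $q^{-h}$. A prescribed mirror repeat of length $h$ equates at least $(h-1)/2$ disjoint pairs of symbols. A block is thus marked with probability at most
\[
2(11\ell)^2q^{-(h-1)/2}=2^{-\Omega(\Lambda)}\le\frac1{2K}.
\]
By Markov's inequality, at least $q^n/2$ words are typical. Since $m\ge q^\ell/\ell\ge K$, the sketch of a typical word has length at most $M=O(m/K)$. Take $\Psi$ from Lemma~\ref{lem:hash} for this $M$ and for $3R$-replacements. The \emph{syndrome} of a typical word is
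\begin{equation}\label{eq:syndrome}
\Bigl(\Psi(\kappa(\ve x)),\ \ \bigl(S(\ve x)+T(\ve x)\bigr)\bmod5RK,\ \ U(\ve x)\Bigr).
\end{equation}
It takes $O(m/K)\cdot5RK\cdot27=O(m)$ values. Let $\mathcal C$ be a largest set of typical words with a common syndrome. Then $|\mathcal C|=\Omega(\ell q^n/n)$.

\subsection{Correction of a Duplication}\label{ss:dup}
Suppose that distinct words $\ve x,\ve x'\in\mathcal C$ share a child $\ve y=\pi_c(\ve x)=\pi_{c'}(\ve x')$. Then $c\ne c'$, say $c<c'$. Put $a=\lceil c/\ell\rceil$ and $b=\lceil c'/\ell\rceil$. Lemma~\ref{lem:hash} gives $\kappa(\ve x)=\kappa(\ve x')$. By \eqref{eq:blocks} and \eqref{eq:labels}, the blocks of the two words agree outside $[a,b]$, their labels agree outside $[a-5,b+5]$, and
\begin{equation}\label{eq:shift}
\lambda_j(\ve x)=\lambda_{j+1}(\ve x')\qquad(a+6\le j\le b-7).
\end{equation}
The following three lemmas show that this situation is impossible.

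\begin{lemma}\label{lem:dichotomy}
Either $\lambda(\ve x)=\lambda(\ve x')$, or $a<b$ and both duplications are isolated.
\end{lemma}
\begin{proof}
Since the sketches agree, the two label words have the same sequence of nonzero letters. Corresponding zero runs have equal lengths, or lengths that are both at least $50$ and congruent modulo $50$. Suppose that the label words first differ at $k$. Then one of them is nonzero at $k$, and the other vanishes on $[k-50,k+49]$. Both have equally many nonzero letters, so
\begin{equation}\label{eq:spread}
\text{their differences are not confined to $50$ consecutive places.}
\end{equation}
In particular, $b-a\ge40$. Blocks $a$ and $b$ of $\ve y$ are central, so by \eqref{eq:labels} block $a$ is marked in $\ve x'$ and block $b-1$ is marked in $\ve x$.

By \eqref{eq:shift}, $k\notin[a+7,b-7]$. If $k\in[a-5,a+6]$, the vanishing word must be $\lambda(\ve x)$. If $k\in[b-6,b+5]$, it must be $\lambda(\ve x')$. So for one of the two duplications, the decomposition \eqref{eq:split} has $\mu$ all zero and $e,e'\ge25$.

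Let $\Phi$ be the sum of $\min(g,25)$ over the maximal runs $0^g$ of a label word. The duplication just found raises $\Phi$ by at least $25$. The sketch determines $\Phi$, so both duplications do. For a duplication that is not isolated, $\mu$ has a nonzero letter or one of $e,e'$ is zero. The part between $\alpha$ and $\omega$ then contributes at least $\min(e,25)+\min(e',25)$ to $\Phi$ before the duplication, and at most $\min(e,25)+\min(e',25)+12$ after it. Hence both duplications are isolated. \qed
\end{proof}

\begin{lemma}\label{lem:far}
If $a<b$, the two duplications are not both isolated.
\end{lemma}
\begin{proof}
Suppose that they are. Lemma~\ref{lem:isolated} gives $T(\ve x)=T(\ve y)=T(\ve x')$, so
\begin{equation}\label{eq:S}
S(\ve x)\equiv S(\ve x')\pmod{5RK}.
\end{equation}
Let $t_1<\dots<t_{r+1}$ be the central blocks of $\ve y$, with $a=t_u$ and $b=t_{v+1}$, so that $u\le v$. Put $g_i=t_{i+1}-t_i-1$ and $\gamma_i=\lfloor\log_2g_i\rfloor$. Primed quantities refer to $\ve x'$. By Lemma~\ref{lem:isolated}, $p_i=p'_i$ for $i\notin[u,v]$, and
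\[
p_i=t_{i+1}-1,\qquad p'_i=t_i\qquad(u\le i\le v).
\]
Isolation gives $p_i>a+5$ and $p'_i<b-5$ in this range. In particular $g_u>0$, and
\[
S(\ve x)-S(\ve x')=\sum_{i=u}^vg_i>0 .
\]

The letters of $p_i$ and $p'_i$ have the same index in the common sketch. For $u\le i\le v$, passing to $\kappa(\ve y)$ moves the former by $s$ and leaves the latter in place. So the letters of $t_i$ and $t_{i+1}$ are at distance $s\le R$. Since $\psi(g)\ge g/K$, this gives $g_i\le RK$. It also gives $\rho'_i=\gamma_i$ and $\rho_i=\gamma_{i+1}$ for $u\le i<v$. For $u<i<v$, the relation attached to the $i$-th central letter thus holds both between $\gamma_{i-1},\gamma_i$ and between $\gamma_i,\gamma_{i+1}$. Hence $\gamma_u,\dots,\gamma_v$ is strictly monotone or constant.

If it is strictly monotone, which includes the case $u=v$, a geometric sum gives $\sum_{i=u}^vg_i\le4RK$. This contradicts \eqref{eq:S}.

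Otherwise $u<v$, and all terms equal the finite value $\gamma=\gamma_u$. Then $\rho_u=\rho'_u=\gamma$. Suppose that the relation at index $u$ is equality. Then $\rho'_{u-1}=\gamma$, so $u>1$ and $g_{u-1}\ge2^\gamma$. Also $\rho_{u-1}=\gamma$, which contradicts
\[
p_u-p_{u-1}-1=g_{u-1}+g_u\ge2^{\gamma+1}.
\]
So index $u$ carries a tag in both words. These two tags differ, because $p_u-p'_u=g_u$ lies in $[2^\gamma,2^{\gamma+1})$. The sketch determines which indices carry tags. No index strictly between $u$ and $v$ carries one, and the tags agree for $i<u-1$ and for $i>v$. The two lists of tags therefore differ, but only within three consecutive places. This contradicts $U(\ve x)=U(\ve x')$. \qed
\end{proof}

\begin{lemma}\label{lem:near}
The label words $\lambda(\ve x)$ and $\lambda(\ve x')$ are different.
\end{lemma}
\begin{proof}
Suppose that they are equal. Then $S(\ve x)=S(\ve x')$, and \eqref{eq:syndrome} gives $T(\ve x)=T(\ve x')$. The two lists of fingerprints are indexed by the same blocks, and they can differ only at blocks in $[a-2,b+2]$.

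We claim that at most $W$ of these blocks are hard and active. By \eqref{eq:shift}, the label is constant on the possibly empty interval $[a+6,b-6]$. If this interval contains a hard and active block, then all its blocks are active and record the same comparison of $\chi$. By \eqref{eq:chi}, $\chi$ is then strictly monotone on the interval, which therefore has at most $W_0$ blocks. At most $16$ blocks of $[a-2,b+2]$ lie outside the interval, and the claim follows.

The lists are thus equal. By \eqref{eq:finger}, $\ve x$ and $\ve x'$ agree on every block that is hard and active. Let $j\in[a,b]$ be the first block where they differ. It is active in at least one of the words. If it were hard, the common label would make it hard and active in both. So it is hard in neither word.

If $j\ge a+3$, then \eqref{eq:blocks} gives $X_{j-1}=X'_{j-1}=Y_{j-1}=X_{j-2}$. This direct repeat makes block $j$ hard, a contradiction. If $j\le a+2$, the blocks $j-4,\dots,j+4$ cover the positions in $(c-2\ell,c+2\ell]$, so Lemma~\ref{lem:rigid} applies. The quarter of block $a$ that contains $c$ then holds a centre of $\ve x'$ and none of $\ve x$. This contradicts $\lambda_a(\ve x)=\lambda_a(\ve x')$. \qed
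\end{proof}

Hence $\mathcal C$ corrects one palindromic duplication, which proves the first bound of Theorem~\ref{thm:lower}.

\subsection{Correction of a Deletion}
Split $\mathcal C$ according to the sum of all centres of a word modulo $\ell$, and let $\mathcal C'$ be a largest class. Then $|\mathcal C'|=\Omega(q^n/n)$. Suppose that $\mathcal C'$ contains distinct words $\ve x=\pi_c(\ve z)$ and $\ve x'=\pi_{c'}(\ve z)$ with $c<c'$. They share no child, so $c'<c+\ell$ by Lemma~\ref{lem:commute}. They differ only at positions in $(c,c'+\ell]$, which lie in the blocks $a,a+1,a+2$ for $a=\lceil c/\ell\rceil$.

Both sketches arise from $\kappa(\ve z)$ by a $3R$-replacement, so they are equal by Lemma~\ref{lem:hash}. The labels can differ only within $13$ consecutive places. Statement \eqref{eq:spread} used only the equality of the sketches, so the labels are equal. It follows that $S(\ve x)=S(\ve x')$ and $T(\ve x)=T(\ve x')$. Fingerprints can differ only within seven consecutive blocks, so the two lists of fingerprints are equal. As in Lemma~\ref{lem:near}, the first differing block $j\in[a,a+2]$ is hard in neither word.

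Consider the palindromes of length $2\ell$ that lie inside the blocks $j-4,\dots,j+4$. These blocks include $a-2,\dots,a+4$ and are not tangled. So the only such palindrome of $\ve x$ has centre $c$, and the only one of $\ve x'$ has centre $c'$. Every other palindrome of length $2\ell$ avoids $(c,c'+\ell]$ and is common to both words. The sums of centres thus differ by $c'-c\not\equiv0\pmod\ell$, a contradiction. This completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Comparison of the Error Types}
The table lists the minimum redundancy in bits of binary single-error codes, for fixed $\ell\ge\ell_0$ and $n\to\infty$. The $O(1)$ terms do not depend on $\ell$.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Error of length $\ell$ & Redundancy & Reference\\
\hline
Burst insertion & at least $\log_2n+\ell-1-o(1)$ & \cite{SWGY17}\\
Tandem duplication & $\log_2n-1+o(1)$ & \cite{KT18}, Theorem~\ref{thm:tandem}\\
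Palindromic deletion & $\log_2n+O(1)$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
Palindromic duplication & $\log_2n-\log_2\ell+O(1)$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
\hline
\end{tabular}
\end{center}
For every fixed $q$, fixed $\ell\ge\ell_0$ and large $n$, both $M_\pi/M_\tau$ and $M_\pi/M_{\pi^\delta}$ are of order $\ell$. Bounds for palindromic deletions therefore do not carry over to palindromic duplications, even up to an absolute constant factor. For even $\ell$, the optimal code sizes for palindromic and reverse-complement duplications agree \cite[Corollary 4.2]{Z26}, so our bounds on $M_\pi$ hold for that channel as well.

We have not optimized $\eta$ and $\ell_0$, and the construction is not meant to be practical. It does not decide the comparison for short duplications, such as the case $q=\ell=2$ evaluated in \cite{LWY17}. The exact leading constant of $M_\pi$ also remains open.

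\appendix
\section{Repeats Created by a Palindromic Duplication}\label{app:repeats}
For $\ve y=\pi_c(\ve x)$ we have $y_t=x_{\varphi(t)}$, where
\[
\varphi(t)=\begin{cases}t,&t\le c,\\2c+1-t,&c<t\le c+\ell,\\t-\ell,&t>c+\ell.\end{cases}
\]
We say that $y_t$ originates from position $\varphi(t)$. Note that $\varphi(t)=\varphi(t')$ implies $t=t'$ or $t+t'=2c+1$.

\begin{proof}[of Lemma~\ref{lem:clean}]
Take a repeat of length $H=5h$ in the given factor. Each of its two sides crosses at most two break points of $\varphi$. So there are $h$ consecutive equalities on which $\varphi$ is affine on both sides. They give a repeat of length $h$ in the clean factor, unless $\varphi$ identifies the two positions in each of them. In that case, each of these pairs $(t,t')$ has $t=t'$ or $t+t'=2c+1$. As $h\ge2$, this is impossible for a direct repeat, and it forces a mirror repeat to have axis $2c+1$. \qed
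\end{proof}

\begin{proof}[of Lemma~\ref{lem:rigid}]
Let $\ve y$ be the common child and $d=c'-c$. Applying $\varphi$ to the equalities $y_{c'+k}=y_{c'+1-k}$, $1\le k\le\ell$, gives
\begin{subequations}
\begin{align}
x_{c+1-d-k}&=x_{c-d+k},&&k\le\min(d,\ell-d),\label{eq:a}\\
x_{c+1-d-k}&=x_{c+1+d-k},&&d<k\le\ell-d,\label{eq:b}\\
x_{c+d-\ell+k}&=x_{c-d+k},&&|\ell-d|<k\le\min(d,\ell),\label{eq:c}\\
x_{c+d-\ell+k}&=x_{c+1+d-k},&&k>\max(d,\ell-d).\label{eq:d}
\end{align}
\end{subequations}
Suppose that $d<7\ell/4$. Then all these positions lie in $(c-\ell,c+2\ell]$. If $d\ge\ell$, then \eqref{eq:c} is a direct repeat of length $2\ell-d>H$. If $d<\ell$ and $|\ell-2d|\ge H$, then \eqref{eq:b} or \eqref{eq:c} is a direct repeat of length $|\ell-2d|$. If $|\ell-2d|<H\le\ell/5$, then \eqref{eq:a} and \eqref{eq:d} are mirror repeats of length $\min(d,\ell-d)>H$, and their axes differ by $4d-\ell\ne0$. In each case $\ve x$ is tangled on the given positions. Hence $d\ge7\ell/4$.

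The word $\ve x'$ agrees with $\ve y$ up to position $c'\ge c+7\ell/4$, so $c$ is a centre of $\ve x'$. Suppose that $\ve x$ has a centre $\bar c$ with $|\bar c-c|<\ell/4$. For $\ell/2<k\le3\ell/4$, we have $\bar c<c+k\le\bar c+\ell$ and $c-2\ell<2\bar c+1-c-k\le c$. Therefore
\[
x'_{c+\ell+k}=x_{c+k}=x_{2\bar c+1-c-k}=x'_{2\bar c+1-c-k}.
\]
This is a mirror repeat of length at least $\ell/4-1\ge H$ with axis $2\bar c+1+\ell\ne2c+1$. Together with the centre $c$, it makes $\ve x'$ tangled on the given positions, a contradiction. \qed
\end{proof}

\section{A Syndrome for Length-Changing Replacements}\label{app:hash}
We prove Lemma~\ref{lem:hash} by combining a Varshamov--Tenengolts sum with the greedy selection used in Krieger's marker lemma \cite{Krieger}. Constants in this appendix may depend on $R$ and on the alphabet.

Pad every word with infinitely many blanks on both sides, and put $N=2R$. The \emph{window} of an index $i$ is $w_{i-N}\cdots w_{i+N}$. Call $i$ a \emph{candidate} if its window has no period smaller than $N$. Two candidates at distance less than $N$ have different windows. Go through all possible windows in a fixed order. At each stage, select every candidate with the current window that has no previously selected index at distance less than $N$. Call the selected indices \emph{anchors}.

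There are finitely many anchors, and any two are at least $N$ apart. Every candidate is at distance less than $N$ from an anchor. The number of stages is bounded, so whether an index is an anchor depends only on the letters within distance $O(1)$ of it.

Let $V(\ve w)$ be the sum of the anchors, and let $Q$ be a sufficiently large constant. The \emph{record} of an anchor consists of its index modulo $Q$ and the letters within distance $2N$ of it. The value $\Psi(\ve w)$ consists of the length modulo $Q$, the number of anchors modulo $Q$, the sum $V(\ve w)$ modulo $QM$, and the $Q$-checksum of the list of records. So $\Psi$ takes $O(M)$ values.

Suppose that $\ve w$ and $\ve w'$ arise from $\ve w_0$ by replacements at indices $i\le j$, respectively, and that $\Psi(\ve w)=\Psi(\ve w')$. A replacement changes the length and the number of anchors by $O(1)$. So both replacements change the length by the same amount $s$, where $0<|s|\le R$, and the number of anchors by the same amount $\delta$. Since anchors are determined locally,
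\[
V(\ve w)-V(\ve w_0)=\delta i+s\cdot\#\{\text{anchors of $\ve w_0$ greater than $i$}\}+O(1),
\]
and likewise for $\ve w'$ and $j$. Let $\nu$ be the number of anchors of $\ve w_0$ in $(i,j]$. Then
\[
V(\ve w')-V(\ve w)=\delta(j-i)-s\nu+O(1).
\]
This quantity is $O(M)$ and divisible by $QM$, so it is zero. The spacing of the anchors gives $|s|\nu\le(j-i)/2+R$. Hence $j-i=O(1)$ if $\delta\ne0$, and $\nu=O(1)$ if $\delta=0$.

In both cases $\nu=O(1)$. The two lists of records therefore differ only within $O(1)$ consecutive places, and the checksum makes them equal. Moreover, the $k$-th anchors of $\ve w$ and $\ve w'$ are at distance $O(1)$ for every $k$. If $\delta\ne0$, this holds because the two sets of anchors have equal size and agree outside a bounded interval. If $\delta=0$, both anchors are within $O(1)$ of the $k$-th anchor of $\ve w_0$. Equality of the records now shows that the anchors coincide and that the words agree within distance $2N$ of each anchor.

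Suppose that the padded words first differ at $t$. Then $t-N$ is a candidate in neither word. So on $[t-2N,t]$, the words $\ve w$ and $\ve w'$ have periods $d<N$ and $d'<N$, respectively. Since they agree before $t$,
\[
w_t=w_{t-d}=w'_{t-d}=w'_{t-d-d'}=w_{t-d-d'}=w_{t-d'}=w'_{t-d'}=w'_t,
\]
a contradiction. Hence $\ve w=\ve w'$. \qed

\end{document}
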